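# A Short Proof of Interval Consensus for Multiagent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval consensus protocol of Fontan, Shi, Hu and Altafini, every agent clips its state to a private interval before sending it to the network. Their main theorem concerns a fixed, strongly connected digraph with at least two nodes: if the intervals have a common point, then all states converge to one such point. We prove this theorem by summing one quadratic inequality over the edges of the graph. The proof is self-contained, and it needs no nonsmooth analysis, invariance principle or earlier consensus theorem. On the same graphs, the inequality also shows that bounded intervals without a common point give a unique, globally asymptotically stable equilibrium, as those authors conjectured. Both results carry over to discrete time for step sizes below the inverse of the largest weighted in-degree.

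## 1 Introduction

A consensus protocol brings a group of agents to a common value through exchanges between neighbors. When each agent accepts only certain values, the protocol must also steer the agreement into the set acceptable to all. Projections onto convex sets are a standard way of doing so, in discrete time [2, 3] and in continuous time [4]. In the *interval consensus* protocol of Fontan, Shi, Hu and Altafini [1], the states are free and only the transmitted values are projected. The main result of [1] is that, on a strongly connected digraph, the states converge to a common point of the agents' intervals whenever there is one.

The proof in [1] has four stages. A function built from maxima and minima is shown to be monotone by means of Dini derivatives. LaSalle's principle then brings the states to the intersection of the intervals. A robust consensus theorem from [5] makes their differences vanish, and an analysis of three cases establishes that they have a limit. Discrete time requires a separate and longer argument. The later extension to random networks [6] also goes through robust consensus, combined with martingale convergence. More general transmission constraints are considered in [7].

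The problem can also be approached through general convergence theorems. Proskurnikov and Cao [8] prove that bounded solutions of the Laplacian inequality $\dot z\le -Lz$ reach consensus on strongly connected graphs, and they apply this to squared distances in several related protocols. Convergence theories are available for weakly contracting systems [9] and for monotone systems [10] as well. A proof along these lines leaves the convergence argument to the theorem it cites.

The proof given here is direct. Take any point $c$ common to all the intervals, and consider a weighted sum of the squared distances from the states to $c$. This sum is nonincreasing. Its rate of decrease controls, on each edge, the distance from the transmitted value to the states of *both* the sender and the receiver. One estimate therefore yields a limit point at which the agents agree on a value acceptable to all. Taking that value as $c$ proves convergence.

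The ingredients are classical. The closest earlier arguments are those for discrete-time projected consensus by Nedić, Ozdaglar and Parrilo [2] and by Nedić and Liu [3]. They use squared distances to a feasible point together with the projection inequality, and [3] introduces weights to handle unbalanced graphs. Weighting by a left null vector of the Laplacian is also standard in continuous time, see e.g. [11]. Recentering at a limit point is the usual argument for Fejér monotone sequences [12]. The contribution of this paper is the observation that, for interval consensus, these ideas combine into the single edge inequality (5) below, which replaces all four stages of the original proof.

## 2 Problem Definition

### 2.1 The Model

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a simple digraph on $\mathrm V=\{1,\dots,n\}$. Throughout the paper $n\ge2$. This is implicit in [1], since a single node never moves. The weights satisfy $a_{ij}>0$ if $(j,i)\in\mathrm E$ and $a_{ij}=0$ otherwise, and we write $d_i=\sum_j a_{ij}$.

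Node $j$ has a state $x_j\in\mathbb R$ and an interval $\mathcal I_j=[p_j,q_j]$, where $p_j\le q_j$ are real numbers. It transmits the point of $\mathcal I_j$ nearest to its state,
$$
\psi_j(x_j)=\min\{q_j,\max\{p_j,x_j\}\}.
$$
The network state $\mathbf x=(x_1,\dots,x_n)^\top$ obeys
$$
\dot x_i=f_i(\mathbf x):=\sum_{j}a_{ij}\big(\psi_j(x_j)-x_i\big),\qquad i\in\mathrm V. \tag{1}
$$
The vector field is globally Lipschitz, so each initial state determines a unique $C^1$ solution on $[0,\infty)$.

### 2.2 Paper Outline

Write $\mathcal I=\bigcap_j\mathcal I_j$. After a lemma on digraphs in Section 3, two cases are treated.

- **(I)** The case $\mathcal I\ne\emptyset$ is the main theorem of [1], and is proved in Section 4.
- **(II)** The case $\mathcal I=\emptyset$ follows from the same computation, in Section 5.

Section 6 treats both cases in discrete time, and Section 7 gives two examples. The proof of the main theorem uses nothing beyond Sections 3 and 4.

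## 3 Background Material

We need one standard fact, the existence of a positive left null vector of the Laplacian. Its usual proof is included for completeness.

**Lemma 1.** *If $\mathrm G$ is strongly connected, there are $\pi_1,\dots,\pi_n>0$ such that*
$$
\sum_{i,j}\pi_i a_{ij}(z_j-z_i)=0\qquad\text{for all }\mathbf z\in\mathbb R^n. \tag{2}
$$

*Proof.* The matrix $L=\operatorname{diag}(d_i)-[a_{ij}]$ has zero row sums, so it is singular, and $\mathbf v^\top L=0$ for some real $\mathbf v\neq0$. Put $\pi_j=|v_j|$. The triangle inequality gives
$$
\pi_jd_j\le\sum_i\pi_ia_{ij},\qquad j\in\mathrm V .
$$
The two sides have the same sum over $j$, so equality holds for every $j$. This is (2). The equality also shows that $\pi_j=0$ forces $\pi_i=0$ whenever $(j,i)\in\mathrm E$. By strong connectivity, one zero entry would give $\mathbf v=0$. $\square$

## 4 Nonempty Interval Intersection: Convergence to Consensus

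The following is Theorem 1 of [1].

**Theorem 1.** *Let $\mathrm G$ be strongly connected, with $n\ge2$, and let $\mathcal I\neq\emptyset$. For every solution of (1) there is $c^*\in\mathcal I$ such that*
$$
\lim_{t\to\infty}x_i(t)=c^*,\qquad i\in\mathrm V .
$$

### 4.1 Proof of Theorem 1

**Step 1.** Fix any $c\in\mathcal I$, and put $u_j=x_j-c$ and $s_j=\psi_j(x_j)-c$. Since $c\in\mathcal I_j$, the value $\psi_j(x_j)$ lies between $c$ and $x_j$. Thus
$$
f_i(\mathbf x)=\sum_j a_{ij}(s_j-u_i),\qquad s_j(u_j-s_j)\ge0. \tag{3}
$$
With the weights of Lemma 1, define the continuous nonnegative functions
$$
V_c(\mathbf x)=\sum_i\pi_iu_i^2,\qquad
W(\mathbf x)=\sum_{i,j}\pi_ia_{ij}\big[(u_i-s_j)^2+(u_j-s_j)^2\big]. \tag{4}
$$
The inequality in (3) can be written as $s_j^2\le u_j^2-(u_j-s_j)^2$. Hence
$$
\begin{aligned}
2u_i(s_j-u_i)&=s_j^2-u_i^2-(u_i-s_j)^2\\
&\le (u_j^2-u_i^2)-(u_i-s_j)^2-(u_j-s_j)^2 .
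\end{aligned} \tag{5}
$$
Multiply by $\pi_ia_{ij}$ and sum over $i,j$. The terms $u_j^2-u_i^2$ cancel by (2), leaving
$$
\dot V_c=2\sum_i\pi_iu_if_i(\mathbf x)\le-W(\mathbf x). \tag{6}
$$

**Step 2.** By (6), the solution is bounded and $\int_0^\infty W(\mathbf x(t))\,dt\le V_c(\mathbf x(0))$. So there are times $t_k\to\infty$ along which $W(\mathbf x(t_k))\to0$ and $\mathbf x(t_k)$ converges to some point $\mathbf y$. Then $W(\mathbf y)=0$, which means that
$$
y_i=\psi_j(y_j)=y_j\qquad\text{for every }(j,i)\in\mathrm E .
$$
By connectivity, all the $y_i$ equal one number $c^*$. Every node $j$ has an outgoing edge, so $c^*=\psi_j(c^*)\in\mathcal I_j$. Thus $c^*\in\mathcal I$.

Step 1 now applies with $c=c^*$. The function $V_{c^*}(\mathbf x(t))$ is nonincreasing and tends to $0$ along the times $t_k$. It therefore tends to $0$, and $x_i(t)\to c^*$ for every $i$. $\square$

**Remark 1.** The same proof works for states in $\mathbb R^m$ and closed convex sets $\mathcal I_j$ with a common point, with $\psi_j$ the Euclidean projection onto $\mathcal I_j$. Products become inner products, and the inequality in (3) becomes the projection inequality $\langle\psi_j(x_j)-c,\;x_j-\psi_j(x_j)\rangle\ge0$.

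## 5 Empty Interval Intersection: Uniqueness and Stability of the Equilibrium

The derivation of (6) used only (2) and (3), and this allows us to center it at any equilibrium. The resulting statement is conjectured in [1], in Section 5 for pairwise disjoint intervals and in the conclusion for all empty intersections. It may overlap with the general results of [7, 9, 10], and no priority is claimed for it.

**Theorem 2.** *Let $\mathrm G$ be strongly connected, with $n\ge2$, and let $\mathcal I=\emptyset$. Then (1) has exactly one equilibrium, and it is globally asymptotically stable.*

### 5.1 Proof of Theorem 2

**Step 1.** All $d_i$ are positive. The continuous map with components $d_i^{-1}\sum_ja_{ij}\psi_j(x_j)$ sends the cube $[\min_jp_j,\max_jq_j]^n$ into itself. By Brouwer's theorem, which [1] also uses for existence, the map has a fixed point $\mathbf e$. This point is an equilibrium of (1).

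Now put
$$
u_j=x_j-e_j,\qquad s_j=\psi_j(x_j)-\psi_j(e_j).
$$
The identity in (3) holds because $f_i(\mathbf e)=0$. The inequality holds because $\psi_j$ is nondecreasing and $1$-Lipschitz. Let $V_{\mathbf e}$ and $W_{\mathbf e}$ be the functions (4) formed with these $u_j$ and $s_j$. As before, $\dot V_{\mathbf e}\le-W_{\mathbf e}$. In particular, $\mathbf e$ is Lyapunov stable.

**Step 2.** We show that $W_{\mathbf e}$ vanishes only at $\mathbf e$. At a zero of $W_{\mathbf e}$ we have $u_i=s_j=u_j$ on every edge, so all the $u_j$ and $s_j$ equal one number $\gamma$. Therefore
$$
\psi_j(e_j+\gamma)-\psi_j(e_j)=\gamma,\qquad j\in\mathrm V .
$$
Suppose $\gamma\neq0$. The absolute value of the left side is the length of the part of the segment from $e_j$ to $e_j+\gamma$ that lies in $\mathcal I_j$. The whole segment must then lie in $\mathcal I_j$, so $e_j\in\mathcal I_j$ for every $j$.

The equilibrium equations now read $\sum_ja_{ij}(e_j-e_i)=0$. A node with maximal $e_i$ thus shares its value with all its in-neighbors. By strong connectivity all the $e_j$ are equal, and their common value lies in $\mathcal I$. This is a contradiction, so $\gamma=0$.

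**Step 3.** As in Section 4, every solution has a limit point at which $W_{\mathbf e}=0$, and this point must be $\mathbf e$. Since $V_{\mathbf e}(\mathbf x(t))$ is nonincreasing, $\mathbf x(t)\to\mathbf e$. Applied to constant solutions, this also proves uniqueness. $\square$

## 6 Interval Consensus in Discrete Time

The discrete-time protocol of [1] is
$$
x_i(t+1)=x_i(t)+\epsilon f_i(\mathbf x(t)),\qquad i\in\mathrm V. \tag{7}
$$
Let $\bar d=\max_id_i$. Part (i) below is Theorem 6 of [1], with the same range of step sizes.

**Theorem 3.** *Let $\mathrm G$ be strongly connected, with $n\ge2$, and let $0<\epsilon<1/\bar d$.*

*(i) If $\mathcal I\neq\emptyset$, then along every solution of (7) all states converge to a common value in $\mathcal I$.*

*(ii) If $\mathcal I=\emptyset$, then (7) has exactly one equilibrium, and it is globally asymptotically stable.*

*Proof.* Let $V,W$ stand for $V_c,W$ in case (i) and for $V_{\mathbf e},W_{\mathbf e}$ in case (ii). By (3) and the Cauchy–Schwarz inequality, $f_i^2\le d_i\sum_ja_{ij}(s_j-u_i)^2$. Hence $\sum_i\pi_if_i^2\le\bar d\,W$. The inequality in (6) holds at every point of $\mathbb R^n$, so
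$$
V(\mathbf x(t+1))-V(\mathbf x(t))
=2\epsilon\sum_i\pi_iu_if_i+\epsilon^2\sum_i\pi_if_i^2
\le-\epsilon(1-\epsilon\bar d)\,W(\mathbf x(t)).
$$
Thus $V(\mathbf x(t))$ is nonincreasing, the solution is bounded, and $\sum_tW(\mathbf x(t))<\infty$. Some limit point $\mathbf y$ therefore satisfies $W(\mathbf y)=0$.

As shown in Sections 4 and 5, $\mathbf y=(c^*,\dots,c^*)^\top$ with $c^*\in\mathcal I$ in case (i), and $\mathbf y=\mathbf e$ in case (ii). Monotonicity of $V_{c^*}$, respectively $V_{\mathbf e}$, gives $\mathbf x(t)\to\mathbf y$. In case (ii) it also gives stability, and uniqueness follows as before. $\square$

## 7 Examples

**Example 1.** This example shows why the weights are needed. Take $n=2$, $a_{12}=1$, $a_{21}=4$, $\mathcal I_1=[0,2]$, $\mathcal I_2=[0,3]$ and $c=0$. At $\mathbf x=(2,1)$ the velocity is $(-1,4)$, so the unweighted sum $x_1^2+x_2^2$ increases at rate $4$. With $\pi=(4,1)$ one finds instead $\dot V_0=-8=-W$. At $\mathbf x=(3,1)$, where node 1 is saturated, $\dot V_0=-40$ and $W=24$.

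**Example 2.** Strong connectivity in Theorem 1 cannot be weakened to the existence of a directed spanning tree. Set $a_{12}=0$ in Example 1. Node 1 then never moves, and the conclusion fails whenever $x_1(0)\notin[0,2]$.

## 8 Conclusion

On a fixed, strongly connected digraph with at least two nodes, interval consensus follows from one edge inequality and the extraction of a convergent subsequence. The same inequality covers empty intersections, and discrete time for $0<\epsilon<1/\bar d$. The weights $\pi_i$ depend on the graph, so the argument as given does not cover general switching networks or the random networks of [6].

## References

[1] A. Fontan, G. Shi, X. Hu and C. Altafini, Interval consensus for multiagent networks, arXiv:1802.01054, 2018. Theorem and section numbers refer to this version.

[2] A. Nedić, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, *IEEE Trans. Automat. Control* 55, 2010. arXiv:0802.3922.

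[3] A. Nedić and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585, 2014.

[4] G. Shi, K. H. Johansson and Y. Hong, Reaching an optimal consensus: dynamical systems that compute intersections of convex sets, *IEEE Trans. Automat. Control* 58, 2013. arXiv:1112.1333.

[5] G. Shi and K. H. Johansson, Robust consensus for continuous-time multiagent dynamics, *SIAM J. Control Optim.* 51, 2013.

[6] W. Fu, J. Qin, J. Wu, W. X. Zheng and Y. Kang, Interval consensus over random networks, *Automatica* 111, 108603, 2020.

[7] X. Wang and H. Su, Transmission-constrained consensus of multiagent networks, *IEEE Trans. Control Netw. Syst.*, 2023. Cited from memory; its hypotheses and proofs have not been compared with those given here.

[8] A. V. Proskurnikov and M. Cao, Differential inequalities in multi-agent coordination and opinion dynamics modeling, *Automatica* 85, 2017. arXiv:1610.03373.

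[9] S. Jafarpour, P. Cisneros-Velarde and F. Bullo, Weak and semi-contraction for network systems and diffusively-coupled oscillators, arXiv:2005.09774, 2020.

[10] D. Deplano, S. Grammatico and M. Franceschelli, Non-Euclidean enriched contraction theory for monotone operators and monotone dynamical systems, arXiv:2506.17990, 2025.

[11] X. Liu and T. Chen, Consensus problems in networks of agents under nonlinear protocols with directed interaction topology, arXiv:0804.3628, 2008.

[12] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* 38, 1996.
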